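# Submodular flows with degree, cut and spectral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the rounding of a submodular flow $x:E\to[0,1]$ to a $0-1$ submodular flow. Király and Lau showed that degree bounds can be met to within 1 at no increase in cost. Assuming that the flow inequalities can be separated in polynomial time, we give a deterministic polynomial algorithm that keeps both guarantees and also changes the Laplacian matrix of the flow by at most $(2\sqrt2+o(1))\sigma$ in operator norm. Here $\sigma^2$ is the largest sum of $x_e(1-x_e)$ over the edges at a node, and $o(1)$ refers to $\sigma\to\infty$. Consequently, if every node has a degree bound of at most $d$, then the total flow entering and leaving each node set $X$ changes by $O(\sqrt d\,|X|)$. This order is best possible, and so is the constant $2\sqrt2$ when opposite edges are allowed.

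## 1 Introduction and main result

Let $D=(V,E)$ be a loopless digraph, possibly with parallel and opposite edges. The sets of edges entering and leaving $X\subseteq V$ are $\delta^{in}(X)$ and $\delta^{out}(X)$, and their union is $\delta(X)$. For $x\in\mathbb R^E$ we write
$$x(F)=\sum_{e\in F}x_e,\qquad \partial x(X)=x(\delta^{in}(X))-x(\delta^{out}(X)).$$
Characteristic vectors are denoted by $\chi$, and $\|\cdot\|$ is the Euclidean norm or the operator norm.

Let $b:2^V\to\mathbb Z\cup\{+\infty\}$ be crossing submodular. A vector $x\in\mathbb R^E$ is a *submodular flow* if
$$\partial x(X)\le b(X)\qquad\text{for every }X\subseteq V. \tag{1}$$
Edmonds and Giles [6] proved that (1), together with integer bounds on the variables, defines an integral polyhedron. We assume throughout that the finite values of $b$ have polynomial size and that (1) can be separated in polynomial time.

Fix a nonempty set $T\subseteq V$ and a family $\mathcal X$ of subsets of $T$ that includes the singletons. Given $f,g:\mathcal X\to\mathbb Z_+$ and $c:E\to\mathbb Z$, we look for a $0-1$ submodular flow of minimum cost with
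$$f(X)\le x(\delta(X))\le g(X)\qquad\text{for every }X\in\mathcal X. \tag{2}$$
Let $\alpha$ be the minimum cost of a vector in $[0,1]^E$ satisfying (1) and (2).

Király and Lau [12] treated upper bounds on singletons. They found a flow of cost at most $\alpha$ that exceeds each bound by at most 1, and proved that deciding exact feasibility is NP-complete. Király, Lau and Singh [13] added lower bounds. Neither result controls the flow across larger sets, where the error can be proportional to the sum of the degree bounds in the set. General results for side constraints, such as those of [13] for matroids and [2] for certain lattice polyhedra, depend on the number of constraints containing an element. For (2) this number can be exponential.

We control all sets at once through a matrix. Let $A(x)$ be the symmetric $T\times T$ matrix whose $(u,v)$ entry is the sum of $x$ over the edges joining $u$ and $v$ in either direction. The *Laplacian* of $x$ on $T$ is
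$$L(x)=\operatorname{diag}\big(x(\delta(v)):v\in T\big)-A(x).$$
Thus $x(\delta(X))=\chi_X^\top L(x)\chi_X$ for $X\subseteq T$. For $x\in[0,1]^E$ put
$$\sigma_v(x)^2=\sum_{e\in\delta(v)}x_e(1-x_e),\qquad \sigma(x)=\max_{v\in T}\sigma_v(x).$$
We omit the argument when it is $x$.

Without flow, cost or degree requirements, there is a rounding that changes $L$ by $O(\sigma)$. This follows from the theorem of Kyng, Luh and Song [14], which builds on the solution of the Kadison–Singer problem [18]. Polynomial algorithms for that problem are now known [7, 11], and additive approximation of cuts was studied in [4]. These results do not preserve (1). The spectral rounding of Lau and Zhou [16] handles network design constraints with a loss in cost and degrees. The walk of Lau, Wang and Zhou [15] preserves linear equations, but its sparsifiers are reweighted graphs.

Our main result adds a spectral guarantee to the theorem of [12] with no loss in feasibility, cost or degrees.

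**Theorem 1.1.** *Let $x\in[0,1]^E$ be a rational submodular flow, let $c:E\to\mathbb Z$, and let $0<\varepsilon\le1$. A deterministic algorithm, polynomial in the input size and $1/\varepsilon$, finds a $0-1$ submodular flow $z$ with the following properties, where $C$ is an absolute constant.*

*(i) $cz\le cx$.*

*(ii) For every $v\in V$, the values $z(\delta^{in}(v))$ and $z(\delta^{out}(v))$ are obtained by rounding $x(\delta^{in}(v))$ and $x(\delta^{out}(v))$ up or down.*

*(iii) For every unit vector $\xi\in\mathbb R^T$,*
$$|\xi^\top L(z-x)\xi|\le(2\sqrt2+\varepsilon)\Big(\sum_{v\in T}\sigma_v^2\xi_v^2\Big)^{1/2}+C\varepsilon^{-4}\log^2(\sigma+2).$$

Choosing $\varepsilon$ of order $(\sigma+1)^{-1/5}$ gives
$$\|L(z)-L(x)\|\le2\sqrt2\,\sigma+O\big((\sigma+1)^{5/6}\big). \tag{3}$$
This bound does not depend on the size of $D$. Section 3 shows that its leading constant cannot be lowered.

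**Corollary 1.2.** *Suppose that the constraints (2) are listed or can be separated in polynomial time, and that the LP relaxation is feasible. Let $d=\max_{v\in T}g(v)$ and $0<\varepsilon\le1$. In time polynomial in the input size and $1/\varepsilon$, one can find a $0-1$ submodular flow of cost at most $\alpha$ that violates the bounds of each singleton by at most 1, and the bounds of each $X\in\mathcal X$ by at most*
$$(2\sqrt2+\varepsilon)\Big(|X|\sum_{v\in X}g(v)\Big)^{1/2}+C\varepsilon^{-4}|X|\log^2(d+2).$$

*Proof.* Apply the theorem to an optimal solution $x$ of the relaxation. By (ii), $|z(\delta(v))-x(\delta(v))|<2$, so an integer bound is violated by at most 1. For larger sets use (iii) with $\xi=\chi_X/\sqrt{|X|}$ and $\sigma_v^2\le g(v)$. □

*Proof of Theorem 1.1.* The work lies in obtaining (iii). We first build (ii) into the polytope by the node splitting that [12] uses for nodes with bound 1. We then reduce to flows with few fractional edges at each node by removing binary digits one at a time, as in [17]. We may assume $E\ne\emptyset$.

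For a submodular flow $x$ and a positive integer $N$, let $P_N(x)$ consist of the submodular flows $y$ such that
$$\lfloor Nx(F)\rfloor\le Ny(F)\le\lceil Nx(F)\rceil$$
whenever $F$ is a single edge, a set $\delta^{in}(v)$, or a set $\delta^{out}(v)$. Note that $x\in P_N(x)$, and that $y\in P_1(x)$ implies $P_N(y)\subseteq P_1(x)$.

**Claim 1.3.** *The vertices of $P_N(x)$ belong to $N^{-1}\mathbb Z^E$.*

*Proof.* Form $D'=(V',E)$ by splitting each node $v$ into $v^-$, which receives the entering edges, and $v^+$, which emits the leaving edges. Define
$$b'(Y)=\begin{cases}Nb(X)&\text{if }Y=\{v^-,v^+:v\in X\},\\ \lceil N\partial x(Y)\rceil&\text{if }|Y|=1\text{ or }|V'-Y|=1,\\ +\infty&\text{otherwise.}\end{cases}$$
Singletons and their complements cross no set, so $b'$ is crossing submodular. The polytope $N\cdot P_N(x)$ is the set of submodular flows of $(D',b')$ in an integer box. It is integral by [6]. □

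An edge is *fractional* if its value is not an integer. The following lemma is proved in Section 2.

**Lemma 1.4.** *Let $x\in[0,1]^E$ be a rational submodular flow with at most $\Delta$ fractional edges at each node of $T$, where $\Delta\ge2$. Let $a\in[-1,1]^E$ be rational, and let $1/\varepsilon\ge4$ be an integer. A deterministic algorithm, polynomial in the input size and $1/\varepsilon$, finds an integral $z\in P_1(x)$ with $cz\le cx$ such that, for some $\kappa=O(\varepsilon^{-4}\log^2\Delta)$,*
$$|\xi^\top A(z-x)\xi|\le(2\sqrt2+10\varepsilon)\Big(\sum_{v\in T}\sigma_v^2\xi_v^2\Big)^{1/2}+\kappa\qquad\text{whenever }\|\xi\|=1, \tag{4}$$
$$\Big|\sum_{e\in\delta(v)}a_e(z_e-x_e)\Big|\le\kappa\qquad\text{for every }v\in T. \tag{5}$$

Let $j_*$ be an absolute constant, chosen below. Let $j_0$ be the least integer with $j_0\ge j_*$ and $2^{j_0}\ge2(\sigma^2+2)$, and put $J=\max\{j_0,\lceil\log_2|E|\rceil\}$. For $j=J,J-1,\dots,j_0$ we construct a vector $x^j\in P_1(x)\cap2^{-j}\mathbb Z^E$ of cost at most $cx$ with
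$$\sigma_v(x^j)^2\le\sigma_v^2+2\qquad\text{for every }v\in T. \tag{6}$$
A fractional edge of $x^j$ contributes at least $2^{-j-1}$ to the left side. So (6) allows at most $2^{j+1}(\sigma^2+2)\le4^j$ fractional edges at a node of $T$.

Let $x^J$ be a minimum cost vertex of $P_{2^J}(x)$. Each coordinate changes by at most $1/|E|$. Hence $\|A(x^J-x)\|\le1$ and $\sigma_v(x^J)^2\le\sigma_v^2+1$.

Given $x^j$ with $j>j_0$, write $2^{j-1}x^j=\bar x+u$, where $\bar x$ is integral and $u\in\{0,\frac12\}^E$. Then $u$ is a submodular flow for $2^{j-1}b-\partial\bar x$, and $\sigma(u)^2\le2^{j-1}(\sigma^2+2)$. Apply Lemma 1.4 to $u$ with accuracy $1/4$, $\Delta=4^j$ and $a_e=1-2x^j_e$. If $u'$ is the output, put
$$x^{j-1}=2^{1-j}(\bar x+u')\in P_{2^{j-1}}(x^j)\subseteq P_1(x).$$
The cost does not increase, and (4) gives
$$\|A(x^{j-1}-x^j)\|=O\big(2^{-j/2}(\sigma+1)+j^22^{-j}\big).$$
The function $t(1-t)$ is concave and has derivative $a_e$ at $x^j_e$, so (5) gives
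$$\sigma_v(x^{j-1})^2\le\sigma_v(x^j)^2+O(j^22^{-j}).$$
Choose $j_*$ so that these last error terms sum to at most 1 over $j>j_*$. Then (6) holds throughout. Summing the norm estimates gives $\|A(x^{j_0}-x)\|=O(1)$.

Finally apply Lemma 1.4 to $x^{j_0}$ with accuracy $1/\lceil10/\varepsilon\rceil$, $a=0$ and $\Delta=4^{j_0}=O((\sigma+1)^4)$. The output $z$ is an integral point of $P_1(x)$ of cost at most $cx$, which gives (i) and (ii). By (4) and (6), the estimate in (iii) holds with $A$ in place of $L$. By (ii), $L(z-x)+A(z-x)$ is a diagonal matrix of norm less than 2, so (iii) follows. □

The theorem applies to both examples in [12]: directed cut covers, and reversing edges to obtain a $k$-edge-connected digraph. In the second example, the number of reversed edges can now be bounded in all cuts simultaneously, up to the error in Corollary 1.2. Moreover, for $T=V$, inequality (3) bounds the change in every Laplacian eigenvalue, including the algebraic connectivity.

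One can also apply the theorem to the split digraph $D'$ with $T=V'$. Writing $E(X,Y)$ for the edges of $D$ from $X$ to $Y$, this gives
$$|z(E(X,Y))-x(E(X,Y))|\le\Big(2\sqrt2\,\sigma'+O\big((\sigma'+1)^{5/6}\big)\Big)\sqrt{|X||Y|} \tag{7}$$
for all $X,Y\subseteq V$, where $\sigma'$ is computed in $D'$.

For instance, take a $2k$-edge-connected graph of maximum degree $d$, and orient it so that all in-degrees and out-degrees are at most $\lceil d/2\rceil$. The vector $x\equiv\frac12$ is a submodular flow for the reorientation function $b(X)=|\delta^{in}(X)|-k$, $\emptyset\ne X\subsetneq V$ (see [8]), and $\sigma'^2\le(d+1)/8$. Reverse the edges with $z_e=1$ and use (7) twice. We obtain a $k$-edge-connected orientation in which, for all disjoint $X$ and $Y$, the numbers of edges from $X$ to $Y$ and from $Y$ to $X$ differ by at most $(4+o(1))\sqrt{d|X||Y|}$, as $d\to\infty$.

## 2 Rounding with few fractional edges at each node

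This section proves Lemma 1.4. We move in small steps inside the faces of $P=P_1(x)$. As in iterative relaxation [12, 13], a node stops imposing conditions once it has few fractional edges. The remaining freedom is spent on a further guarantee, an idea used in [1].

The analysis uses inverse matrices as barriers [5], with a concave term that shrinks as the variables become integral. Such terms appear in [3, 10] and, for matrices, in [7]. Directions are found by discarding large singular directions and comparing traces, as in [10, 15].

Two further points give the constant $2\sqrt2$ for submodular flows. First, the flow constraints can be respected using paths that meet nodes of high fractional degree only at their two ends. Second, one equation for each such node suffices to control the barriers at all its neighbours.

If $\Delta\le1/\varepsilon$, any minimum cost vertex of $P$ satisfies the lemma. So assume $\Delta>1/\varepsilon$.

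### The barriers

Let $\ell$ be the least integer with $(1+\varepsilon)^\ell\ge\Delta$, and put $q=2(\ell+1)$. Let $p$ be the least integer with $(1+\varepsilon)^p\ge2q(\Delta+1)$, and put
$$K=40pq/\varepsilon^2=O(\varepsilon^{-4}\log^2\Delta).$$
Let $I$ be the set of the $q$ pairs $(s,\lambda)$ with $s=\pm1$ and $\lambda=K(1+\varepsilon)^l$, $l=0,\dots,\ell$. For each pair define
$$\beta=\frac{1+\varepsilon}{\lambda}\le\frac2K,\qquad \gamma=\frac{2\beta}{1-2\varepsilon}\le\frac{2(1+6\varepsilon)}{\lambda}\le1. \tag{8}$$
We suppress the dependence on the pair, and write $\sum_I$ for summation over all pairs.

The algorithm keeps a point $y\in P$, initially $x$. The minimal face of $P$ containing $y$ is the *current face*. It will only shrink, so integral coordinates never change.

A node of $T$ is *heavy* if it meets more than $K$ fractional edges of $y$, and *light* otherwise. Let $H$ be the set of heavy nodes. An edge is *active* if it is fractional and has a heavy endnode. Both $H$ and the set of active edges only shrink. We also keep a vector $\hat y$, initially $x$. Its coordinate $\hat y_e$ follows $y_e$ in every iteration that starts with $e$ active, and is otherwise unchanged.

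For each pair in $I$, define the $T\times T$ matrix
$$M=\operatorname{diag}(t)-sA(\hat y-x)-\sum_{e\in E}\hat y_e(1-\hat y_e)\Gamma_e. \tag{9}$$
Here $\Gamma_e$ is diagonal, with entry $\gamma_{e,v}$ at each endnode $v\in T$ of $e$ and zero elsewhere. Initially $\gamma_{e,v}=\gamma$ and $t_v=\lambda+\gamma\sigma_v^2$, so $M$ is $\lambda$ times the identity.

When a node $v$ is first light, possibly at the start, we raise $\gamma_{e,v}$ to 1 on its fractional edges and increase $t_v$ so that $M$ is unchanged. There are at most $K$ such edges, so always
$$t_v\le\lambda+\gamma\sigma_v^2+K/4. \tag{10}$$

Write $G=M^{-1}$. For $v\in H$, let $T_v$ consist of $v$ and the nodes of $T$ joined to it by a fractional edge of $x$. Introduce an extra index $0$ with $T_0=T$. For $v\in H\cup\{0\}$ define
$$F_v=\frac1{q|T_v|}\sum_I\sum_{w\in T_v}(\lambda G_{ww})^p.$$
Initially every $F_v$ equals 1. We shall maintain the following invariant:
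$$\text{all matrices }M\text{ are positive definite, and }F_v\le2\text{ for }v\in H\cup\{0\}. \tag{11}$$
Since $|T_v|\le\Delta+1$ for $v\in H$, the choice of $p$ then gives
$$G_{ww}\le\beta\qquad\text{for every endnode }w\in T\text{ of an active edge.} \tag{12}$$

### Directions in the current face

We use the description of $P$ by $(D',b')$ from Claim 1.3. A set $X\subseteq V'$ is *tight* if $\partial y(X)=b'(X)$. A vector $h$ is parallel to the current face exactly when it is supported on fractional edges and $\partial h(X)=0$ for every tight $X$.

**Claim 2.1.** *There is a partition of $V'$ such that $\partial y$ is an integer on each class and every tight set is a union of classes.*

*Proof.* This is standard uncrossing. Let $\mathcal F$ be a maximal cross-free family of tight sets. Suppose that some tight $X$ has $\chi_X$ outside the span of $\{\chi_Y:Y\in\mathcal F\}$, and choose such an $X$ crossing the fewest members of $\mathcal F$. By maximality, it crosses some $Y\in\mathcal F$.

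The sets $X\cap Y$ and $X\cup Y$ are tight by submodularity. A member of $\mathcal F$ that crosses either of them also crosses $X$, and $Y$ crosses neither. So both characteristic vectors are in the span. This contradicts $\chi_X=\chi_{X\cap Y}+\chi_{X\cup Y}-\chi_Y$.

Now complement the members of $\mathcal F$ that contain a fixed node, and add $V'$. The resulting family is laminar, and $\partial y$ is an integer on its members. Remove from each member the members properly contained in it. The nonempty remainders partition $V'$, and $\partial y$ is an integer on them by additivity. Every vector in the span above is constant on each class. □

**Claim 2.2.** *There are vectors $h^1,\dots,h^k\in\{0,\pm1\}^E$, with $k\ge K|H|/4$, that have the following properties.*

*(a) The active edges in the support of $h^j$ are either one edge with two heavy endnodes, or two edges with one heavy endnode each. No active edge occurs in two supports.*

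*(b) If $h$ is in their span and $h(\delta^{in}(v))=h(\delta^{out}(v))=0$ for all $v\in H$, then $h$ is parallel to the current face.*

*Proof.* Let $H'=\{v^-,v^+:v\in H\}$. Form an auxiliary undirected graph whose nodes are the nonempty sets $Y-H'$, where $Y$ is a class from Claim 2.1. Its edges are the fractional edges with no heavy endnode.

Regard a component as a subset $Z$ of $V'-H'$. The fractional edges in $\delta(Z)$ are exactly the active edges with an endnode in $Z$. All but at most $2|H|$ components are unions of classes. For these, $\partial y(Z)$ is an integer, so the number of fractional edges in $\delta(Z)$ is not 1.

In each component form as many disjoint pairs of these edges as possible. For a pair $e_1,e_2$, send one unit from the heavy endnode of $e_1$ along $e_1$, then along a path in the component, and then along $e_2$. Edges traversed backwards receive $-1$. This defines one vector. Also take $\chi_e$ for each active edge $e$ with two heavy endnodes.

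These vectors satisfy (a), and $\partial h^j(Y-H')=0$ for every class $Y$. The equations in (b) say that $\partial h$ also vanishes on each node of $H'$. It then vanishes on all classes, and hence on all tight sets.

Let $m_i$ be the number of active edges with $i$ heavy endnodes, so that $m_1+2m_2\ge K|H|$. Since $\lfloor r/2\rfloor\ge r/3$ for every nonnegative integer $r\ne1$,
$$k\ge m_2+\frac{m_1-2|H|}{3}\ge\frac{(K-2)|H|}{3}\ge\frac{K|H|}{4}.\qquad\square$$

Regard $F_v$ as a function of the active coordinates, with all other data fixed. Let $F_v'(h)$ and $F_v''(h)$ be its first two derivatives in direction $h$.

**Claim 2.3.** *Suppose that $H\ne\emptyset$ and (11) holds. For any nonnegative numbers $\pi_v$, $v\in H\cup\{0\}$, there is a nonzero $h$ parallel to the current face such that*
$$ch=0,\qquad y^\top h=0,\qquad \sum_{e\in\delta(v)}a_eh_e=0\ \ (v\in H),\qquad F_v'(h)=0\ \ (v\in H\cup\{0\}), \tag{13}$$
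*and $\sum_v\pi_vF_v''(h)\le0$.*

*Proof.* The linear conditions do not depend on $\pi$. By compactness of the unit sphere we may therefore assume $\pi_0>0$. In this proof, sums over edges range over active edges.

For a fixed pair in $I$, put
$$U=\sum_eh_e^2\Gamma_e,\qquad B_2=\sum_eh_e(1-2y_e)\Gamma_e,\qquad B_3=s\sum_eh_eA(\chi_e),\qquad B=B_2+B_3.$$
A step $\theta h$ changes $M$ to $M-\theta B+\theta^2U$. Hence
$$G'=GBG,\qquad G''=2G(BGB-U)G.$$
Let $r_w=G\chi_w$, and define the positive numbers
$$\mu_w=p\lambda^pG_{ww}^{p-1}\sum_{v:\,w\in T_v}\frac{\pi_v}{q|T_v|},\qquad \omega_u=\sum_{w\in T}\mu_wG_{wu}^2.$$
The chain rule gives
$$\frac12\sum_v\pi_vF_v''(h)=\sum_I\sum_w\mu_w\Big(r_w^\top(BGB-U)r_w+\frac{p-1}{2}\cdot\frac{(r_w^\top Br_w)^2}{G_{ww}}\Big).$$
Splitting $B$ in the last term, we obtain
$$\frac12\sum_v\pi_vF_v''(h)\le\sum_I\big(Q_1+pQ_2+pQ_3-Q_0\big)(h), \tag{14}$$
where the positive semidefinite quadratic forms $Q_i$ are
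$$Q_0(h)=\sum_eh_e^2\sum_{u\in e\cap T}\gamma_{e,u}\omega_u,\qquad Q_1(h)=\sum_w\mu_w\|G^{1/2}Br_w\|^2,$$
$$Q_i(h)=\sum_w\frac{\mu_w}{G_{ww}}(r_w^\top B_ir_w)^2\qquad(i=2,3).$$

*The forms $Q_1$ and $Q_2$.* Take $h=h^j$. Consider the incidences $(e,u)$, where $e$ is an active edge in its support and $u\in T$ is an endnode of $e$. By Claim 2.2(a), exactly two have $\gamma_{e,u}=\gamma$. There are at most two others, and they have $\gamma_{e,u}=1$. By (12),
$$\|G^{1/2}Br_w\|\le\sqrt\beta\sum_{(e,u)}(1+\gamma_{e,u})|G_{wu}|.$$
The Cauchy–Schwarz inequality with weights $\gamma_{e,u}$, together with (8), yields
$$Q_1(h^j)\le\beta\Big(\frac{2(1+\gamma)^2}{\gamma}+8\Big)Q_0(h^j)\le\Big(1-2\varepsilon+\frac{28}{K}\Big)Q_0(h^j). \tag{15}$$
Also $|r_w^\top B_2r_w|\le\sum_{(e,u)}\gamma_{e,u}G_{wu}^2$. This sum is at most $4\beta G_{ww}$, because $G_{wu}^2\le G_{ww}G_{uu}$. Therefore
$$Q_2(h^j)\le4\beta Q_0(h^j)\le\frac8KQ_0(h^j). \tag{16}$$

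Rescale each $h^j$ so that $\sum_IQ_0(h^j)=1$. Give their span $W$ the inner product for which they form an orthonormal basis. Their active supports are disjoint, so $\sum_IQ_0$ is the squared norm on $W$. Traces and singular values below refer to this inner product.

*The form $Q_3$.* Assign each active edge with both endnodes in $T$ to one of its heavy endnodes, and call the other endnode $u(e)$. For every pair in $I$ and every $v\in H$, define $R_v:W\to\mathbb R^T$ by
$$R_vh=\sqrt{\omega_v}\sum_{e\text{ assigned to }v}h_eG^{1/2}\chi_{u(e)}.$$
Then
$$Q_3(h)=4\sum_w\frac{\mu_w}{G_{ww}}\Big(\sum_{v\in H}\frac{G_{wv}}{\sqrt{\omega_v}}\langle G^{1/2}\chi_w,R_vh\rangle\Big)^2. \tag{17}$$
Each $h^j$ has at most two active edges, so (12) gives
$$\sum_v\|R_vh^j\|^2\le\frac{2\beta}{\gamma}Q_0(h^j)\le Q_0(h^j).$$
Summing over $j$ and $I$ shows that the squares of all singular values of all these maps add up to at most $k$. Thus at most $\varepsilon k$ singular values exceed $\varepsilon^{-1/2}$.

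Let $W_1\subseteq W$ be the orthogonal complement of the right singular vectors of these large singular values. Obtain $\tilde R_v$ by composing $R_v$ with the orthogonal projection that removes its corresponding left singular vectors. Then $\tilde R_v=R_v$ on $W_1$, and $\|\tilde R_v\|^2\le1/\varepsilon$. For each $j$, at most two nodes $v$ have $\tilde R_vh^j\ne0$.

Define $\tilde Q_3$ by (17) with $\tilde R_v$ in place of $R_v$. It agrees with $Q_3$ on $W_1$. For $h=h^j$ its inner sum has at most two nonzero terms, so
$$\operatorname{tr}\tilde Q_3\le8\sum_w\frac{\mu_w}{G_{ww}}\sum_{v\in H}\frac{G_{wv}^2}{\omega_v}\|\tilde R_v^*G^{1/2}\chi_w\|^2\le\frac8\varepsilon\sum_{v\in H}\frac{\sum_w\mu_wG_{wv}^2}{\omega_v}=\frac{8|H|}{\varepsilon}\le\frac{32k}{\varepsilon K}. \tag{18}$$

*Counting dimensions.* By (15), (16) and (18), the positive semidefinite form $S=\sum_I(Q_1+pQ_2+p\tilde Q_3)$ on $W$ satisfies
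$$\operatorname{tr}S\le k\Big(1-2\varepsilon+\frac{28+8p+32pq/\varepsilon}{K}\Big).$$
Let $W_2\subseteq W_1$ be defined by (13) and the equations in Claim 2.2(b). There are $4|H|+3\le28k/K$ of these equations, so
$$\dim W_2\ge k\Big(1-\varepsilon-\frac{28}{K}\Big)>0.$$
As $q/\varepsilon\ge8$, we have $56+8p+32pq/\varepsilon\le40pq/\varepsilon=\varepsilon K$. Hence $\operatorname{tr}S\le\dim W_2$.

Some vector $h$ in an orthonormal basis of $W_2$ therefore has $S(h)\le1=\sum_IQ_0(h)$. By (14), this vector has the required properties. □

### The algorithm

Let $m=|E|$ and $n=|T|$. We first choose a step length.

Under (11), the bound on $F_0$ gives $(\lambda G_{ww})^p\le2qn$ for every $w$, and so $\|G\|\le\|\lambda G\|\le2qn^2$. The matrix $M$ is quadratic in the active coordinates. On $[0,1]^E$, its first two derivatives in any direction with $\|h\|_\infty\le1$ have norm $O(m)$. Changing each coordinate by at most a sufficiently small constant times $1/(pqmn^2)$ thus replaces $M$ by a matrix $\tilde M\succeq(1-\frac1{2p})M$. This at most doubles $\|G\|$ and each $G_{ww}^p$.

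Repeated use of $G'=-GM'G$ now gives an integer $\Lambda$, a fixed polynomial in $m,n,p,q$, with the following property. At all points of $[0,1]^E$ within $\ell_\infty$-distance $1/\Lambda$ of a point satisfying (11), the matrices $M$ are positive definite, and the first three derivatives of each $F_v$ in any direction with $\|h\|_\infty\le1$ have absolute value at most $\Lambda$. Put
$$\tau=\frac1{20m^2(n+1)\Lambda},\qquad N=\tau^{-3}.$$

While $H\ne\emptyset$, perform the following iteration.

1. Set $\pi_v=\max\{F_v-1,0\}$. Find a rational $h$ as in Claim 2.3, scaled so that $\|h\|_\infty=1$.
2. Let $y'=y+\theta h$, where $\theta\le\tau$ is as large as possible subject to $y'\in P$.
3. Intersect $P_N(y')$ with the minimal face of $P$ containing $y'$. Replace $y$ by a minimum cost vertex of this intersection. Update $\hat y$, and then the data of the nodes that have become light.

When $H=\emptyset$, output a minimum cost vertex $z$ of the current face.

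Step 3 only serves to keep the numbers short. Since $P_N(y')\subseteq P$, the intersection is a face of $P_N(y')$, and it contains $y'$. So the new point belongs to $N^{-1}\mathbb Z^E$, costs no more than $y'$, and differs from $y'$ by at most $\tau^3$ in each coordinate.

**Claim 2.4.** *There are at most $4m/\tau^2$ iterations, (11) holds throughout, and the running time is polynomial.*

*Proof.* If $\theta<\tau$, the dimension of the current face drops. This happens at most $m$ times. Since $y^\top h=0$, an iteration increases $\|y\|^2$ by at least $\theta^2-2m\tau^3\ge\theta^2-\tau^2/2$. As $0\le\|y\|^2\le m$, at most $2m/\tau^2+2m\le4m/\tau^2$ iterations can be performed.

We show by induction that the matrices $M$ stay positive definite and that
$$\Phi=\sum_{v\in H\cup\{0\}}\max\{F_v-1,0\}^2\le1.$$
This implies (11). Initially $\Phi=0$. An iteration moves each coordinate by at most $2\tau\le1/\Lambda$, so positive definiteness is preserved.

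Let $\eta_v$ be the change in $F_v$. Since $F_v'(h)=0$, Taylor's formula gives
$$\big|\eta_v-\tfrac12\theta^2F_v''(h)\big|\le2\Lambda\tau^3,\qquad|\eta_v|\le\Lambda\tau^2.$$
Using $\pi_v\le1$ and $\sum_v\pi_vF_v''(h)\le0$, we see that $\Phi$ increases by at most
$$\sum_v(2\pi_v\eta_v+\eta_v^2)\le5(n+1)\Lambda\tau^3.$$
A node becoming light leaves the matrices unchanged and removes a term of $\Phi$. The total increase is thus at most $20m(n+1)\Lambda\tau\le1$.

Every coordinate of $y$ and $\hat y$ is an input value or a multiple of $1/N$. So all the matrices and derivatives are rational and have polynomial size. The space parallel to the current face is the linear hull of $(P-y)\cap(y-P)$. This space, the number $\theta$ and the required vertices are computable by the ellipsoid method, which finds affine hulls and optimal vertices of rational polytopes from separation oracles [9].

By Claim 2.3, the form $\sum_v\pi_vF_v''$ is not positive definite on the part of this space that satisfies (13). Symmetric Gaussian elimination, stopped at the first nonpositive pivot, yields a suitable rational $h$. □

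*Proof of Lemma 1.4.* The output $z$ is integral by Claim 1.3, and the cost never increases.

While $v$ is heavy, only Step 3 changes $\sum_{e\in\delta(v)}a_ey_e$. The total change during that time is at most $(4m/\tau^2)m\tau^3\le1$. Afterwards only $K$ or fewer edges at $v$ can change. Hence the left side of (5) is at most $K+1$.

Suppose that $z_e\ne\hat y_e$ and that $v\in T$ is an endnode of $e$. Then $e$ was still fractional when it was first inactive, so $v$ was light at that time. Thus $e$ is among the at most $K$ edges that were fractional when $v$ was first light. Bounding the absolute row sums gives
$$\|A(z-\hat y)\|\le K.$$

Let $\xi$ be a unit vector and put $\rho=(\sum_v\sigma_v^2\xi_v^2)^{1/2}\le\sqrt\Delta/2$. The final matrices (9) are positive definite for both signs $s$. By (8) and (10), every $\lambda$ occurring in $I$ satisfies
$$|\xi^\top A(\hat y-x)\xi|\le\lambda+\frac{2(1+6\varepsilon)\rho^2}{\lambda}+\frac K4.$$
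Take the smallest such $\lambda$ with $\lambda\ge\sqrt2\rho$. It exists by the choice of $\ell$, and it is at most $(1+\varepsilon)\sqrt2\rho+K$. Consequently
$$|\xi^\top A(z-x)\xi|\le(2+7\varepsilon)\sqrt2\,\rho+\frac{9K}{4}.$$
This proves (4) and (5) with $\kappa=3K$. □

## 3 Tightness of the error bounds

We now show that neither the leading constant in (3) nor the order of the error on cuts can be improved. Both statements hold even when cost and degrees are disregarded. In the examples, $T=V$ and $x\equiv\frac12$.

**Theorem 3.1.** *For every integer $k\ge2$ and every $\eta>0$, there is an instance with opposite edges and $\sigma^2=(k+1)/2$ in which every $0-1$ submodular flow $z$ satisfies*
$$\|L(z)-L(x)\|\ge2\sqrt{2\sigma^2-1}-\eta.$$

*Proof.* Take the complete $k$-ary tree of depth $r\ge2$, and replace each edge by two opposite edges. Let $b\equiv0$, so that the submodular flows are the circulations. Then $x$ is feasible and $\sigma^2=(k+1)/2$.

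Each pair of opposite edges forms a cut, so $z$ is equal on its two members. Hence $A(z-x)$ is the adjacency matrix of the tree with a sign on each edge. On a tree, these signs can be removed by conjugating with a diagonal $\pm1$ matrix.

On vectors that are constant on each level, the unsigned adjacency matrix acts as $\sqrt k$ times the adjacency matrix of a path with $r+1$ nodes, in the basis of normalized level indicators. Therefore
$$\|A(z-x)\|\ge2\sqrt k\cos\frac{\pi}{r+2}.$$
If $\Sigma$ is the diagonal $\pm1$ matrix of the bipartition of the tree, then $\Sigma L(z-x)\Sigma-L(z-x)=2A(z-x)$. So $\|L(z-x)\|\ge\|A(z-x)\|$. Since $k=2\sigma^2-1$, it remains to choose $r$ large. □

The example needs opposite edges. We do not determine the best constant for orientations of simple graphs.

**Theorem 3.2.** *Let $D$ be an orientation of $K_{n,n}$, so that $\sigma=\sqrt n/2$. For every $z\in\{0,1\}^E$ there is a nonempty set $X$ with*
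$$|z(\delta(X))-x(\delta(X))|\ge\sigma|X|/4.$$

*Proof.* We use the standard random switching argument. Let $B$ be the $n\times n$ block of $A(z-x)$ between the two sides. Its entries are $\pm\frac12$.

For a uniformly random $\eta\in\{\pm1\}^n$, each coordinate of $B\eta$ has second moment $\sigma^2$ and fourth moment at most $3\sigma^4$. By Hölder's inequality, its expected absolute value is at least $\sigma/\sqrt3$. Thus there are sign vectors $\zeta,\eta$ with $\zeta^\top B\eta\ge n\sigma/\sqrt3$.

The values of $\xi^\top L(z-x)\xi$ at $\xi=(\zeta,\eta)$ and $\xi=(-\zeta,\eta)$ differ by $4\zeta^\top B\eta$. One of them has absolute value at least $2n\sigma/\sqrt3$. That value equals $4(z-x)(\delta(X))$, where $X$ is the smaller sign class of $\xi$. This set is nonempty and has at most $n$ nodes. □

In this example take $b\equiv+\infty$, and let $f(X)$ and $g(X)$ be the floor and ceiling of $x(\delta(X))$ for every $X$. The relaxation is feasible and $d=\lceil n/2\rceil$. For large $n$, every $0-1$ vector violates the bounds of some nonempty $X$ by $\Omega(\sqrt d\,|X|)$. For fixed $\varepsilon$, this matches Corollary 1.2 up to a constant factor.
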